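\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\wi}{\mathfrak d}
\newcommand{\slope}{\mathfrak s}
\newcommand{\cc}{\mathfrak C}
\newcommand{\der}{\mathscr D}
\newcommand{\loss}{\mathcal E}
\newcommand{\K}{\mathbf K}
\newcommand{\uK}{\underline K}
\newcommand{\uD}{\underline D}
\newcommand{\uu}{\underline u}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\lmax}{\lambda_{\max}}
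\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence of gradient descent beyond the linear stability threshold in the training of overparameterized artificial neural networks with piecewise affine activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual convergence proofs for gradient descent on wide artificial neural networks compare the network with its linearization. For the mean squared error they therefore stop at the learning rate $\gamma_*$ at which the linearization becomes unstable. We show that convergence continues past this threshold. We consider the algorithm studied by Jentzen and Kr\"oger for shallow networks with scalar output and a convex non-decreasing piecewise affine activation, such as the rectified linear unit. For every training set with inputs in the positive orthant or in the unit ball and a positive definite Gram matrix, we prove that at polynomial width the risk converges linearly to zero with high probability for every constant learning rate up to $(1+\delta)\gamma_*$. Here $\delta>0$ is inverse polynomial in the condition number of the Gram matrix and does not depend on the width. Above $\gamma_*$ the risk first climbs to a height proportional to the width. The oscillation then pushes neurons across the kinks of the activation, in one direction only, until stability is restored.
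\end{abstract}

\begin{center}
empirical risk minimization, large learning rate, catapult phase, edge of stability, Gram matrix
\end{center}

\tableofcontents

\section{Introduction}

On a quadratic objective, gradient descent (GD) diverges from almost every starting point once the learning rate exceeds two divided by the largest curvature. Artificial neural networks (ANNs) often behave differently. At such a learning rate the risk may grow by orders of magnitude and then fall to zero nonetheless. Lewkowycz et al.~\cite{Lew} called this the catapult phase, and Cohen et al.~\cite{Cohen} documented the related edge of stability.

Global convergence theorems for overparameterized ANNs with the mean squared error go back to, among others, Du et al.~\cite{Du}. Jentzen \& Kr\"oger \cite{JK} extended that work to piecewise affine activations, biases, and normally distributed output weights. For $m$ samples, smallest Gram eigenvalue $\lambda$, and failure probability $\varepsilon$, they admit learning rates of order $\varepsilon^2\lambda/m$. Other articles reduce the required width (cf., e.g., \cite{MOSW,OS,SY}) or admit learning rates of order one (cf., e.g., \cite{OS,WDW}). For smooth activations Lee et al.~\cite{Lee} essentially reach the stability threshold $\gamma_*$ of the linearized network. All these proofs rest on a contraction property of the linearized dynamics, which is false above $\gamma_*$.

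Above the threshold there are analyses of solvable and quadratic models (cf., e.g., \cite{Ahn,Lew,Zhu}), sufficient conditions based on the decay of the weight norm when two layers are trained (cf.\ \cite{ML}), local descriptions of the dynamics for smooth objectives (cf., e.g., \cite{ALP,DNL}), and results for the logistic loss, whose curvature vanishes with the risk (cf., e.g., \cite{WBTY}). We know of no theorem which gives convergence of the mean squared error to zero above $\gamma_*$ for a wide randomly initialized nonlinear network on general data. The known stabilizing mechanisms also do not apply to the algorithm of \cite{JK}. Its output weights are fixed and its risk is piecewise quadratic, so the curvature changes only when a neuron crosses a kink.

We prove that these crossings suffice, and thereby extend the range of learning rates in \cite[Theorem~1.1]{JK} past $\gamma_*$. The following theorem is the special case of our result which uses the inputs, the initialization, and the algorithm of that theorem.

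\begin{theorem}\label{thm:intro}
Let $d\in\N$, $\cc\in[1,\infty)$, let $\sigma\in C(\R,\R)$ be piecewise affine, convex, non-decreasing, and not affine, and let $\der$ be its left derivative. Then there exists $\Lambda\in(0,1)$ with the following property. Let $m,\wi\in\N$, $\gamma\in(0,\infty)$, $\varepsilon\in(0,1)$, $x_1,\dots,x_m\in[\cc^{-1},\cc]^d$, $y_1,\dots,y_m\in[-\cc,\cc]$, for $\theta=(W,B,a,b)\in\R^{\wi\times d}\times\R^\wi\times\R^\wi\times\R$ let
\begin{equation}\label{eq:risk}
\loss(\theta)=\frac1m\sum_{i=1}^m\Bigl(b+\sum_{k=1}^{\wi}a_k\,\sigma(W_k\cdot x_i+B_k)-y_i\Bigr)^2,
\end{equation}
let $\Theta(n)=(W(n),B(n),a,b(n))$, $n\in\N_0$, be the GD process in the variables $W,B,b$ with left partial derivatives and learning rate $\gamma$, assume that $B(0)=0$, $b(0)=0$, and that the entries of $\sqrt{d/2}\,W(0)$ and $\sqrt{\wi/2}\,a$ are independent and standard normal, let $\K\in\R^{m\times m}$ have the entries
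\[
\K_{ij}=1+2(1+x_i\cdot x_j)\,\E\bigl[\der(W_1(0)\cdot x_i)\,\der(W_1(0)\cdot x_j)\bigr],
\]
assume $\lambda=\lmin(\K)>0$, let $\gamma_*=m/\lmax(\K)$ and $\delta=\Lambda\lambda^2m^{-7}$, and assume
\begin{equation}\label{eq:hyp}
\gamma\le(1+\delta)\gamma_*\qquad\text{and}\qquad\wi\ge\varepsilon^{-20}\delta^{-4}.
\end{equation}
Then there exists $q\in(0,1)$ such that with probability at least $1-\varepsilon$
\begin{enumerate}[(i)]
\item it holds for all $n\in\N_0$ that $\loss(\Theta(n))\le\wi\,q^n$,
\item it holds for all $N\in\N$ that $\min_{0\le n<N}\loss\bigl(\frac12(\Theta(n)+\Theta(n+1))\bigr)\le\wi\,(\gamma N)^{-2}$, and
\item if $\xi=\gamma/\gamma_*-1\ge\wi^{-1/4}$, then $\Lambda m^{-4}\xi^2\wi\le\sup_{n\in\N_0}\loss(\Theta(n))\le\Lambda^{-1}m^4\xi^2\wi$.
\end{enumerate}
\end{theorem}

We deduce Theorem~\ref{thm:intro} from Theorem~\ref{thm:main} below, which also covers inputs on the unit sphere and other initializations. Let us explain the statement.

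The admissible activations include the rectified linear unit (ReLU) and the leaky ReLU. The matrix $\K$ is the Gram matrix of \cite{JK} plus the contribution of the output bias. The linearized infinitely wide network multiplies its residual by $I-\frac{2\gamma}m\K$ in each step. It is thus unstable exactly for $\gamma>\gamma_*$, and $\gamma_*$ is bounded below independently of $m$, $\lambda$, and $\varepsilon$. As $\delta$ does not depend on the width $\wi$, item (i) applies to arbitrarily wide ANNs at fixed learning rates for which their linearization diverges. Item (iii) shows that the instability does occur: the risk starts at order one and reaches order $\wi$. In particular, the bound $\loss(\Theta(n))\le q^n\loss(\Theta(0))$ of \cite{JK} cannot hold in this range, and a prefactor proportional to $\wi$ in item (i) is necessary.

The proof runs as follows. Near $\gamma_*$ the residual aligns with the top eigenvector of $\K$, a power iteration effect which is also used in \cite{ALP,DNL}. This eigenvector is positive. Hence all preactivations of a neuron move up and down together in alternate steps. By convexity, a neuron which straddles a kink moves down faster than up. A summation by parts turns this into an identity in which all kink crossings contribute with the same sign (Lemma~\ref{lem:ratchet}), and this bounds their total effect over an infinite time horizon. Moreover, the Gram matrix formed from the lower turning points decreases entrywise (Lemma~\ref{lem:mono}) and becomes stable before the oscillation is too large (Lemma~\ref{lem:sat}). That oscillations can drive a ReLU bias downwards was shown for a simplified model by Ahn et al.~\cite{Ahn}. Our estimates at initialization and below $\gamma_*$ follow \cite{Du,JK}.

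The result has several limitations. Unlike \cite{JK}, it requires a scalar output and a convex non-decreasing activation. The window above $\gamma_*$ is narrow, and the exponents in \eqref{eq:hyp} are not optimized. For $\gamma\le\gamma_*/2$ a width of order $\varepsilon^{-1}m^4\lambda^{-4}$ already gives the conclusion of \cite{JK} (Proposition~\ref{prop:sub}). The number $q$ depends on the data and on $\gamma$, $\varepsilon$, and $\wi$, and near $\gamma_*$ we have no useful explicit bound on it for normal output weights. Item (ii) gives an explicit rate for midpoints instead. If the output weights are random signs as in \cite{Du}, then $1-q$ is inverse polynomial in $\wi$ for fixed data and almost every $\gamma$ (Lemma~\ref{lem:tau} and Theorem~\ref{thm:main}).

Finally, $\lambda>0$ is a hypothesis here, as in \cite[Theorem~4.3]{JK}. It holds if the inputs are distinct and no line through the origin contains three of them (Lemma~\ref{lem:pos}). Distinctness alone is not enough, contrary to \cite[Theorem~1.1(i)]{JK}. Indeed, for the ReLU, $d=1$, and $m=3$ we have $\K_{ij}=2+x_ix_j$, and both this matrix and the matrix $(1+x_ix_j)_{i,j}$ of \cite{JK} have rank two.

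Section~\ref{sec:frame} introduces the GD processes and their Gram matrices. Section~\ref{sec:gram} studies the largest eigenvalue of these matrices during training, and Section~\ref{sec:error} derives the error estimates.

\section{Mathematical framework for GD processes}\label{sec:frame}

In this section we fix the setting (Subsection~\ref{sub:setting}), write GD as a recursion for the residuals (Subsection~\ref{sub:rec}), and collect spectral properties of the deterministic Gram matrix (Subsection~\ref{sub:spec}). These facts are elementary.

\subsection{Description of the ANNs and the GD processes}\label{sub:setting}

\begin{setting}\label{set:gd}
Let $d,m,\wi,L\in\N$, $\gamma,\mathfrak v_1,\mathfrak v_2\in(0,\infty)$, $\cc\in[1,\infty)$, $\eta=2\gamma/m$. Let $\sigma\in C(\R,\R)$ be piecewise affine with kinks $\kappa_1<\dots<\kappa_L$, successive slopes $0\le\slope_1<\dots<\slope_{L+1}$, and left derivative $\der$. Let $x_1,\dots,x_m\in\R^d$, $y\in[-\cc,\cc]^m$ satisfy for all $i,j$ that
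\[
\cc^{-2}\le x_i\cdot x_i\le\cc^2\qquad\text{and}\qquad G_{ij}:=1+x_i\cdot x_j\ge0 .
\]
Let $W_k(0)$, $\alpha_k$, $k\in\{1,\dots,\wi\}$, be independent, where $W_k(0)\sim\mathcal N(0,\mathfrak v_1I_d)$ and the $\alpha_k$ are either all $\mathcal N(0,\mathfrak v_2)$-distributed or all uniform on $\{\pm\sqrt{\mathfrak v_2}\}$. Let $a_k=\alpha_k/\sqrt\wi$, $B_k(0)=b(0)=0$, and for $n\in\N_0$ let
\begin{gather*}
p_{k,i}(n)=W_k(n)\cdot x_i+B_k(n),\qquad D_{k,i}(n)=\der(p_{k,i}(n)),\\
r_i(n)=b(n)+\textstyle\sum_ka_k\sigma(p_{k,i}(n))-y_i,\qquad b(n+1)=b(n)-\eta\sum_ir_i(n),\\
(W_k,B_k)(n+1)=(W_k,B_k)(n)-\eta a_k\textstyle\sum_ir_i(n)D_{k,i}(n)\,(x_i,1).
\end{gather*}
Let $\Theta(n)=(W(n),B(n),a,b(n))$, $\bar\Theta(n)=\frac12(\Theta(n)+\Theta(n+1))$, and let $\loss$ be as in \eqref{eq:risk}. Let $\K_{ij}=1+\mathfrak v_2G_{ij}\E[D_{1,i}(0)D_{1,j}(0)]$ and
\[
\lambda=\lmin(\K),\qquad\nu=\lambda/\lmax(\K),\qquad\gamma_*=m/\lmax(\K),\qquad\xi=\gamma/\gamma_*-1 .
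\]
\end{setting}

A \emph{constant} is a positive number which depends only on $d,\sigma,\cc,\mathfrak v_1,\mathfrak v_2$. The letters $c,C$ denote constants which may change from line to line. On $\R^m$ we use the \emph{normalized} scalar product $\ip v{v'}=\frac1m\sum_iv_iv_i'$ and its norm $\nm\cdot$. Thus $\loss(\Theta(n))=\nm{r(n)}^2$ and $\nm v\le\nm v_\infty\le\sqrt m\nm v$. Inequalities between vectors or matrices, and the modulus $|v|$ of a vector, are meant entrywise. We write $\one=(1,\dots,1)^\top$ and often use that
\begin{equation}\label{eq:entry}
\nm{\eta Mv}_\infty\le2\gamma\,\nm v\,\max\nolimits_{i,j}|M_{ij}|\qquad(M\in\R^{m\times m},\ v\in\R^m).
\end{equation}

\subsection{Stochastic Gram matrices and the recursion for the residuals}\label{sub:rec}

\begin{definition}\label{def:gram}
Assume Setting~\ref{set:gd}. Let $\uD_{k,i}(n)=\min\{D_{k,i}(n),D_{k,i}(n+1)\}$. Let $\bar D_{k,i}(n)$ be the difference quotient of $\sigma$ between $p_{k,i}(n)$ and $p_{k,i}(n+1)$, or $D_{k,i}(n)$ if these points coincide. We regard $p_k(n)$ as a vector in $\R^m$ and $D_k(n),\uD_k(n),\bar D_k(n)$ as diagonal matrices. With $\mathcal K[D,D']=\one\one^\top+\sum_ka_k^2D_kGD_k'$ we put
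\[
K(n)=\mathcal K[D(n),D(n)],\qquad\bar K(n)=\mathcal K[\bar D(n),D(n)],\qquad\uK(n)=\mathcal K[\uD(n),\uD(n)].
\]
The pair $(k,i)$ \emph{switches in step $n$} if $D_{k,i}(n+1)\ne D_{k,i}(n)$. We denote by $\chi(n)$ the sum of $a_k^2$ over all pairs $(k,i)$ which switch in step $n$.
\end{definition}

\begin{lemma}\label{lem:rec}
Assume Setting~\ref{set:gd}. Then it holds for all $n$ and $k$ that
\begin{enumerate}[(i)]
\item $p_k(n+1)-p_k(n)=-\eta a_kGD_k(n)r(n)$ and $\nm{p_k(n+1)-p_k(n)}_\infty\le C\gamma|a_k|\nm{r(n)}$,
\item $r(n+1)=(I-\eta\bar K(n))r(n)$,
\item $\one\one^\top\le\uK(n)\le\bar K(n)$, and corresponding entries of $K(n)$, $K(n+1)$, $\bar K(n)$, $\uK(n)$ differ by at most $C\chi(n)$, and
\item $\loss(\bar\Theta(n))^{1/2}\le\frac12\nm{r(n)+r(n+1)}+C\gamma\chi(n)\nm{r(n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Item (i) follows from the update rule and \eqref{eq:entry}. Inserting it into
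\[
r(n+1)-r(n)=-\eta\one\one^\top r(n)+\textstyle\sum_ka_k\bar D_k(n)\bigl(p_k(n+1)-p_k(n)\bigr)
\]
gives item (ii). By convexity, $\bar D_{k,i}(n)$ lies between $D_{k,i}(n)$ and $D_{k,i}(n+1)$. As the slopes and the entries of $G$ lie in $[0,C]$, this yields item (iii). Finally, the value of $\sigma$ at the midpoint of $p_{k,i}(n)$ and $p_{k,i}(n+1)$ is the mean of its values at these points unless $(k,i)$ switches. If it switches, the difference is at most $C\gamma|a_k|\nm{r(n)}$ by item (i). This proves item (iv).
\end{proof}

\subsection{Spectral properties of deterministic Gram matrices}\label{sub:spec}

We use three facts from Perron--Frobenius theory (cf.\ \cite[Chapter~8]{HJ}). A matrix with positive entries has a positive eigenvector. A positive eigenvector of a matrix with non-negative entries belongs to its spectral radius. On matrices with non-negative entries the spectral radius is entrywise monotone.

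\begin{lemma}\label{lem:perron}
Let $\beta\ge1$ and let $M\in[1,\beta]^{m\times m}$ be symmetric. Then $\lmax(M)\in[m,\beta m]$, this eigenvalue has an eigenvector $v\in[\beta^{-1},\beta]^m$ with $\nm v=1$ (the \emph{Perron vector}), and all eigenvalues of $M$ on $v^\perp$ are at most $\lmax(M)-m\beta^{-2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:perron}]
Let $v$ be a positive eigenvector with $\nm v=1$. Then $\sum_jv_j\le\lmax(M)v_i\le\beta\sum_jv_j$ for all $i$. Summation over $i$ bounds $\lmax(M)$, and $v_i/v_j\le\beta$ bounds the entries of $v$. The matrix $M-\beta^{-2}vv^\top$ has non-negative entries and the eigenvector $v$. Its spectral radius is therefore $\lmax(M)-m\beta^{-2}$, and it agrees with $M$ on $v^\perp$.
\end{proof}

The entries of $\K$ lie in $[1,C]$ and its diagonal entries are at least $1+c$. Hence $\lambda\le C$ and $\lmax(\K)\ge\ip\one{\K\one}\ge m+c$, so that
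\begin{equation}\label{eq:basic}
c\le\gamma_*\le1-\frac cm,\qquad\frac{c\lambda}m\le\nu\le\min\Bigl\{1,\frac Cm\Bigr\},\qquad\eta\lmax(\K)=2(1+\xi).
\end{equation}
From now on $u$ is the Perron vector of $\K$, and we write $v^\perp=v-\ip uvu$ for $v\in\R^m$ and $s(n)=\ip u{r(n)}$.

\begin{lemma}\label{lem:pos}
Assume Setting~\ref{set:gd}, assume that $x_1,\dots,x_m$ are distinct, and assume that no line through the origin contains three of them. Then $\lambda>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Let $\ip v{\K v}=0$. Then the function $w\mapsto\sum_jv_j\der(w\cdot x_j)(x_j,1)$ vanishes almost everywhere, hence everywhere off the hyperplanes $\{w\cdot x_j=\kappa_l\}$. Fix $i$ and cross $\{w\cdot x_i=\kappa_1\}$ at a point which lies on no different hyperplane of this family. The jump has the form $\sum_{j\in J}\beta_jv_j(x_j,1)$, where $i\in J$, all $\beta_j$ are non-zero, and all $x_j$, $j\in J$, are multiples of $x_i$. So $J$ has at most two elements and the vectors $(x_j,1)$, $j\in J$, are linearly independent. Thus $v_i=0$.
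\end{proof}

\section{Analysis of the largest eigenvalues of stochastic Gram matrices}\label{sec:gram}

Subsection~\ref{sub:init} contains the estimates at initialization. The rest of the section is pathwise and concerns learning rates close to $\gamma_*$. We show that the residuals alternate in sign (Subsection~\ref{sub:align}), bound the resulting motion of the neurons (Subsection~\ref{sub:ratchet}), and prove that $\lmax(\uK(n))$ falls below $2/\eta$ if the oscillation becomes large (Subsection~\ref{sub:eig}).

\subsection{Probabilistic estimates at initialization}\label{sub:init}

\begin{definition}
Assume Setting~\ref{set:gd} and let $t\in(0,1]$. Let $\M_i(t)$ be the sum of $a_k^2$ over all $k$ with $\min_l|p_{k,i}(0)-\kappa_l|\le t|\alpha_k|$. Let $\M_i^+(t)$ be the sum of $a_k^2$ over all $k$ with $0<p_{k,i}(0)-\kappa_L\le t|\alpha_k|$. A time $n$ is \emph{$t$-close} if $\nm{p_k(j)-p_k(0)}_\infty\le t|\alpha_k|$ for all $k$ and all $j\le n$.
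\end{definition}

\begin{lemma}\label{lem:conc}
Assume Setting~\ref{set:gd} and let $t\in(0,1]$. Then there is an event $\mathcal A(t)$ of probability at least $1-Cm^2/(\wi t^2)$ on which
\begin{enumerate}[(i)]
\item $ct\le\M_i^+(t)\le\M_i(t)\le Ct$ for all $i$, and
\item for every $t$-close time $n$ the entries of $K(j)$, $j\le n$, and of $\bar K(j),\uK(j)$, $j<n$, differ from those of $\K$ by at most $Ct$, and $\chi(j)\le Cmt$ for $j<n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The variable $p_{k,i}(0)$ is centered normal with variance in $[c,C]$ and is independent of $\alpha_k$. Hence the expectations of $\M_i^+(t)$ and $\M_i(t)$ lie in $[ct,Ct]$. Moreover $\E[K(0)]=\K$, and each of $\M_i^+(t)$, $\M_i(t)$, $K_{ij}(0)$ has variance at most $C/\wi$. By Chebyshev's inequality, item (i) and $\max_{i,j}|K_{ij}(0)-\K_{ij}|\le t$ hold with the stated probability. Up to a $t$-close time the pair $(k,i)$ can switch only if $k$ is counted in $\M_i(t)$. This gives item (ii).
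\end{proof}

\begin{lemma}\label{lem:res0}
Assume Setting~\ref{set:gd}. Then $\E[\nm{r(0)}^2]\le C$, and $\P(|s(0)|\le t)\le C(t+\wi^{-1/2})$ for all $t>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:res0}]
The first claim holds because the $a_k$ are independent and centered with variance $\mathfrak v_2/\wi$. Let $F(w)=\frac1m\sum_iu_i\sigma(w\cdot x_i)$, so that $s(0)=\wi^{-1/2}\sum_k\alpha_kF(W_k(0))-\ip uy$. We have $\sigma(z)+\sigma(-z)\ge c|z|-C$ for $z\in\R$, and some coordinate vector $e$ satisfies $\frac1m\sum_i|e\cdot x_i|\ge(d\cc)^{-1}$. Hence there is a constant $T$ such that $F(w)+F(-w)\ge2$ on the unit ball around $Te$. By symmetry, $\P(F(W_1(0))\ge1)\ge c$. The centered variables $\alpha_kF(W_k(0))$ thus have variance at least $c$ and third absolute moment at most $C$. The Berry--Esseen theorem gives the second claim.
\end{proof}

\subsection{Alignment of the residuals with the Perron vector}\label{sub:align}

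\begin{setting}\label{set:crit}
Assume Setting~\ref{set:gd} and $\lambda>0$, let $c_0$ be a sufficiently small constant, let $\omega=c_0/m$, $\delta_0=\omega^5\nu^2$, and assume $|\xi|\le\delta_0$ and $\wi\ge\delta_0^{-4}$. Let $\bar\xi=\max\{|\xi|,\wi^{-1/4}\}$ and
\[
t_0=\wi^{-3/10},\quad t_1=2\omega\bar\xi,\quad t_2=\frac{\bar\xi}\omega,\quad t_3=\frac{\bar\xi}{\omega^3},\quad\vartheta=\frac{t_3}{\omega\nu},\quad A_*=\frac{\bar\xi\sqrt\wi}{\omega^2}.
\]
Fix an outcome in the event
\[
\Omega_0=\textstyle\bigcap_{j=0}^3\mathcal A(t_j)\cap\bigl\{\nm{r(0)}\le\wi^{1/40},\ |s(0)|\ge\wi^{-1/20},\ \min_k|a_k|>0\bigr\}.
\]
\end{setting}

In all statements under Setting~\ref{set:crit} the constants $c,C$ do not depend on $c_0$, which is chosen last. So $Cm\omega=Cc_0$ is as small, and $\wi\ge c_0^{-20}$ is as large, as we need. We have $c\le\gamma<1$ by \eqref{eq:basic}, and
\begin{equation}\label{eq:scales}
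\bar\xi\le\delta_0,\qquad t_0\le\omega\bar\xi,\qquad t_3\le\omega^2\nu^2,\qquad\bar\xi\le t_3\le\vartheta\le\omega\nu,\qquad\wi^{-1/8}\le\omega\nu .
\end{equation}
By Lemma~\ref{lem:perron} and \eqref{eq:basic}, the eigenvalues of $\eta\K$ on the orthogonal complement of $u$ lie in $[\nu,2-c]$. Hence there is a constant $c_1\le1/4$ with
\begin{equation}\label{eq:gap}
(I-\eta\K)u=-(1+2\xi)u,\qquad\nm{(I-\eta\K)v^\perp}\le(1-2c_1\nu)\nm{v^\perp}\quad(v\in\R^m).
\end{equation}
We put $n_0=\lceil(c_1\nu)^{-1}\ln\wi\rceil$ and, if $s(n)\ne0$, $\varrho(n)=\nm{r(n)^\perp}/|s(n)|$.

\begin{lemma}\label{lem:step}
Assume Setting~\ref{set:crit}, let $t\in\{t_0,t_3\}$, let $n+1$ be $t$-close, and assume $s(n)\ne0$ and $t(1+\varrho(n))\le\omega\nu$. Then
\[
|s(n+1)+s(n)|\le C\omega\nu|s(n)|\qquad\text{and}\qquad\varrho(n+1)\le(1-c_1\nu)\max\{\varrho(n),\vartheta\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
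Lemmas~\ref{lem:rec} and~\ref{lem:conc} give $\nm{r(n+1)-(I-\eta\K)r(n)}\le Ct(1+\varrho(n))|s(n)|$. Together with \eqref{eq:gap} this proves the first claim. Let $\bar\varrho=\max\{\varrho(n),\vartheta\}$. As $t\le\omega\nu\vartheta$, we have $t(1+\varrho(n))\le2\omega\nu\bar\varrho$. Therefore
\[
\varrho(n+1)\le\frac{1-2c_1\nu+C\omega\nu}{1-C\omega\nu}\,\bar\varrho\le(1-c_1\nu)\bar\varrho.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:entry}
Assume Setting~\ref{set:crit}. Then $n_0$ is $t_0$-close, $\sum_{n\le n_0}\nm{r(n)}\le\wi^{1/5}$, $|s(n_0)|\ge\wi^{-1}$, and $\varrho(n_0)\le\vartheta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
We show by induction that every $n\le n_0$ is $t_0$-close and satisfies
\begin{gather*}
\nm{r(n)}\le(1+C\delta_0)^n\wi^{1/40},\qquad|s(n)|\ge(1-C\omega\nu)^n\wi^{-1/20},\\
\varrho(n)\le\max\{(1-c_1\nu)^n\wi^{3/40},\vartheta\}.
\end{gather*}
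This is true for $n=0$. Since $\delta_0n_0\le\omega\nu n_0\le C\omega\ln\wi$, the first two bounds imply $\nm{r(n)}\le\wi^{1/20}$ and $|s(n)|\ge\wi^{-1}$. By \eqref{eq:scales},
\begin{equation}\label{eq:early}
C(n_0+1)\wi^{1/20}\le C\wi^{7/40}\ln\wi\le\wi^{1/5}=t_0\sqrt\wi .
\end{equation}
Suppose that the assertion holds up to $n<n_0$. Lemma~\ref{lem:rec}(i) and \eqref{eq:early} show that $n+1$ is $t_0$-close. Hence $\nm{r(n+1)}\le(1+2\delta_0+Ct_0)\nm{r(n)}$. Moreover $t_0(1+\varrho(n))\le2\wi^{-9/40}\le\omega\nu$, so Lemma~\ref{lem:step} gives the other two bounds at time $n+1$. This completes the induction. The claims follow from \eqref{eq:early} and $(1-c_1\nu)^{n_0}\wi^{3/40}\le\wi^{-1/4}\le\vartheta$.
\end{proof}

The next lemma introduces a sequence $S$ whose increments equal the residuals in every step without a switch.

\begin{lemma}\label{lem:cone}
Assume Setting~\ref{set:crit}, let $n\ge n_0$ be $t_3$-close, and let $n_0\le j\le n$. Then $K(j)$ is invertible, and with $S(j)=-(\eta K(j))^{-1}r(j)$ the following holds.
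\begin{enumerate}[(i)]
\item All entries of $r(j)$ and of $-S(j)$ have the sign of $s(j)\ne0$, and their moduli lie in $[c\nm{r(j)},C\nm{r(j)}]$.
\item If $j<n$, then $s(j)s(j+1)<0$ and $\nm{r(j)+r(j+1)}\le C\vartheta\nm{r(j)}\le\frac12\nm{r(j)}$.
\item If $j<n$, then $g(j)=S(j+1)-S(j)-r(j)$ satisfies $\nm{g(j)}\le C\nu^{-1}\chi(j)\nm{r(j)}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Lemmas~\ref{lem:step} and~\ref{lem:entry} show inductively that $\varrho(j)\le\vartheta$ and that $s(j)$ alternates in sign. By \eqref{eq:scales}, \eqref{eq:gap}, and Lemma~\ref{lem:conc}, we have $\nm{(\eta M-2I)r(j)}\le C\vartheta\nm{r(j)}$ for $M=K(j)$ and, if $j<n$, for $M=\bar K(j)$. The second case gives item (ii). Next, $\lmin(\eta K(j))\ge2(1+\xi)\nu-Ct_3\ge\nu$. So the first case gives $\nm{2S(j)+r(j)}\le C\nu^{-1}\vartheta\nm{r(j)}\le C\omega\nm{r(j)}$. Thus $r(j)$ and $-2S(j)$ both differ from $s(j)u$ by at most $C\sqrt m\,\omega|s(j)|$ in the maximum norm. As $u\in[c,C]^m$, item (i) follows. Finally, Lemma~\ref{lem:rec}(ii) and the definition of $S$ give
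\[
\eta K(j)g(j)=\eta\bigl(\bar K(j)-K(j)\bigr)r(j)+\eta\bigl(K(j)-K(j+1)\bigr)S(j+1).
\]
Lemma~\ref{lem:rec}(iii), \eqref{eq:entry}, and items (i) and (ii) now yield item (iii).
\end{proof}

\subsection{Analysis of the preactivations during training}\label{sub:ratchet}

We call a time $j\ge n_0$ \emph{low for $k$} if $a_ks(j)<0$. Let $j\ge n_0$ and let $j+1$ be $t_3$-close. Since $G\ge0$ and $D_k(j)\ge0$, and since $\der$ is non-decreasing, Lemmas~\ref{lem:rec}(i) and~\ref{lem:cone}(i) show that
\begin{equation}\label{eq:sign}
a_ks(j)\bigl(p_k(j+1)-p_k(j)\bigr)\le0\qquad\text{and}\qquad a_ks(j)\bigl(D_k(j+1)-D_k(j)\bigr)\le0 .
\end{equation}
Exactly one of the times $j$, $j+1$ is low for $k$, and $\uD_k(j)$ is the value of $D_k$ at that time.

\begin{lemma}\label{lem:ratchet}
Assume Setting~\ref{set:crit}, let $n_0\le n'\le n$, let $n$ be $t_3$-close, and let
\[
A=\max_{n'\le j\le n}\nm{r(j)},\qquad X=\sum_{j=n'}^{n-1}\chi(j)\nm{r(j)}.
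\]
Then
\begin{enumerate}[(i)]
\item $X\le\omega\nu A$,
\item $\nm{p_k(n)-p_k(n')}_\infty\le Cm|a_k|A$ for all $k$, and
\item if $n$ is low for $k$, then it holds for all $i$ that
\[
p_{k,i}(n)\le p_{k,i}(n')-\frac cm|a_k|D_{k,i}(n)\nm{r(n)}+C|a_k|\bigl(\nm{r(n')}+\omega A\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ratchet}]
Let $V=A+X/\nu$, fix $k$, and for $n'\le N\le n$ let
\[
Q(N)=\sum_{j=n'}^{N-1}\bigl|\bigl(D_k(j+1)-D_k(j)\bigr)S(j+1)\bigr|\in[0,\infty)^m .
\]
The entries of $S(j+1)$ have the sign of $s(j)$. So \eqref{eq:sign} gives $a_k(D_k(j+1)-D_k(j))S(j+1)\le0$. Insert $r(j)=S(j+1)-S(j)-g(j)$ into Lemma~\ref{lem:rec}(i) and sum by parts to obtain
\begin{equation}\label{eq:ratchet}
\begin{split}
p_k(N)-p_k(n')={}&-\eta|a_k|GQ(N)-\eta a_kG\bigl[D_k(N)S(N)-D_k(n')S(n')\bigr]\\
&+\eta a_kG\sum_{j=n'}^{N-1}D_k(j)g(j).
\end{split}
\end{equation}
By \eqref{eq:entry} and Lemma~\ref{lem:cone}, it follows that
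\begin{equation}\label{eq:ratchet2}
\nm{p_k(N)-p_k(n')+\eta|a_k|GQ(N)}_\infty\le C|a_k|V .
\end{equation}

Fix $i$ and $l$. Let $J$ be the set of all $j\in\{n',\dots,n-1\}$ such that exactly one of $p_{k,i}(j)$, $p_{k,i}(j+1)$ exceeds $\kappa_l$. Suppose that $J$ is non-empty and let $j_1=\min J$, $j_2=\max J+1$. By Lemma~\ref{lem:rec}(i), both $p_{k,i}(j_1)$ and $p_{k,i}(j_2)$ lie within $C|a_k|A$ of $\kappa_l$. Subtracting \eqref{eq:ratchet2} at these two times, and using $G\ge0$ and $G_{ii}\ge1$, we find
\[
\eta\bigl(Q_i(j_2)-Q_i(j_1)\bigr)\le\eta\bigl[G(Q(j_2)-Q(j_1))\bigr]_i\le CV .
\]
Every $j\in J$ contributes at least $c\nm{r(j)}$ to $Q_i(j_2)-Q_i(j_1)$, and $\eta\ge c/m$. Summing over the $L$ kinks yields
\begin{equation}\label{eq:count}
\sum_{n'\le j<n\colon(k,i)\text{ switches in step }j}\nm{r(j)}\le CmV .
\end{equation}
The sum is empty unless $k$ is counted in $\M_i(t_3)$. Hence \eqref{eq:scales} and $\nu\le C/m$ show that
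\[
X\le CmV\sum_i\M_i(t_3)\le Cm^2\omega^2\nu^2V\le Cc_0\,\omega\nu V\le\tfrac12\omega\nu V .
\]
Thus $V\le2A$, and item (i) follows. By \eqref{eq:count} we have $\nm{Q(n)}_\infty\le CmA$, so \eqref{eq:entry} and \eqref{eq:ratchet2} give item (ii).

Finally, if $n$ is low for $k$, then $a_kS(n)\ge c|a_k|\nm{r(n)}\one$. Hence the $i$-th entry of $\eta a_kGD_k(n)S(n)$ is at least $cm^{-1}|a_k|D_{k,i}(n)\nm{r(n)}$. Item (iii) now follows from \eqref{eq:ratchet}, the inequality $GQ(n)\ge0$, and the bound $\sum_j\nm{g(j)}\le CX/\nu\le C\omega A$.
\end{proof}

\subsection{Decrease of the largest eigenvalues during training}\label{sub:eig}

We put $\mu(n)=\eta\lmax(\uK(n))-1$. This number plays the role of the growth factor of the oscillation.

\begin{lemma}\label{lem:mono}
Assume Setting~\ref{set:crit}, let $n\ge n_0$, and let $n+2$ be $t_3$-close. Then $\uD_k(n+1)\le\uD_k(n)$ for all $k$. Consequently $\uK(n+1)\le\uK(n)$ and $\mu(n+1)\le\mu(n)$.
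\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
If $n+1$ is low for $k$, then $\uD_k(n+1)=\uD_k(n)$. Otherwise $n$ and $n+2$ are low, and we have to exclude that $D_{k,i}(n+2)>D_{k,i}(n)$ for some $i$. In that case \eqref{eq:sign} gives $D_{k,i}(n+1)>D_{k,i}(n)$. Now
\[
p_k(n+2)-p_k(n)=-\eta a_kG\bigl(D_k(n+1)-D_k(n)\bigr)r(n+1)-\eta a_kGD_k(n)\bigl(r(n)+r(n+1)\bigr).
\]
Here $D_k(n+1)\ge D_k(n)$ and $a_kr(n+1)\ge c|a_k|\nm{r(n)}\one$. With Lemma~\ref{lem:cone}(ii) and $\vartheta\le\omega$ we obtain
\[
p_{k,i}(n+2)-p_{k,i}(n)\le|a_k|\nm{r(n)}\,(C\omega-c/m)<0 .
\]
This contradicts the monotonicity of $\der$.
\end{proof}

\begin{lemma}\label{lem:sat}
Assume Setting~\ref{set:crit}, let $n$ be the first time with $\nm{r(n)}\ge A_*$, and assume that $n$ is finite and $t_3$-close. Then $n>n_0$ and $\mu(n-1)<1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
We have $\omega A_*=t_2\sqrt\wi\ge\wi^{1/4}$. So Lemma~\ref{lem:entry} gives $n>n_0$ and $\nm{r(n_0)}\le\omega A_*$. By Lemma~\ref{lem:cone}(ii), both $\nm{r(n-1)}$ and $\nm{r(n)}$ lie in $[A_*/2,2A_*]$.

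Let $k$ be counted in $\M_i^+(t_2)$ and let $j\in\{n-1,n\}$ be low for $k$. If $D_{k,i}(j)=\slope_{L+1}$, then Lemma~\ref{lem:ratchet}(iii), applied between the times $n_0$ and $j$, gives
\[
0<p_{k,i}(j)-\kappa_L\le|\alpha_k|\Bigl(t_2+t_0-\frac{c\,t_2}{m\omega}+Ct_2\Bigr).
\]
This is impossible, because $m\omega=c_0$ is small. Hence $\uD_{k,i}(n-1)\le\slope_L$. Unless $k$ is also counted in $\M_i(t_0)$, we have $D_{k,i}(n_0)=\slope_{L+1}$.

Moreover, Lemma~\ref{lem:mono} gives $\uD_k(n-1)\le D_k(n_0)$ for every $k$, and Lemma~\ref{lem:conc} gives $\M_i^+(t_2)-\M_i(t_0)\ge ct_2$ for every $i$. Therefore $0\le\uK(n-1)\le K(n_0)-ct_2I$. By monotonicity of the spectral radius and Lemma~\ref{lem:conc}(ii),
\[
\mu(n-1)\le1+2\xi+Ct_0-c\,t_2/m\le1+\bar\xi\,(C-c/c_0)<1.\qedhere
\]
\end{proof}

\section{Error analysis for GD with large learning rates}\label{sec:error}

In Subsection~\ref{sub:path} we show that all times are $t_3$-close and deduce pathwise error estimates. In Subsection~\ref{sub:prob} we treat the smaller learning rates and combine both cases in Theorem~\ref{thm:main}, the main result of this article.

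\subsection{Pathwise error analysis near the stability threshold}\label{sub:path}

\begin{lemma}\label{lem:growth}
Assume Setting~\ref{set:crit}, let $n_0\le n'<n$, and let $n$ be $t_3$-close. Then
\begin{enumerate}[(i)]
\item $\nm{r(n)}\ge c\,\wi^{-1}\mu(n-1)^{n-n_0}$, and
\item if $\mu(n')\le1$, then $\max_{n'\le j\le n}\nm{r(j)}+(1-\mu(n'))\sum_{j=n'}^{n-1}\nm{r(j)}\le C\nm{r(n')}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Lemma~\ref{lem:cone} shows for $n_0\le j<n$ that
\begin{equation}\label{eq:modulus}
|r(j+1)|=(\eta\bar K(j)-I)\,|r(j)| .
\end{equation}
The entries of $\uK(j)$ lie in $[1,C]$, and $|\mu(j)-1|\le Ct_3\le\frac12$. If $\uu$ is the Perron vector of one of these matrices, then by Lemmas~\ref{lem:perron} and~\ref{lem:cone} the number $\phi(j)=\ip{\uu}{|r(j)|}$ lies in $[c\nm{r(j)},\nm{r(j)}]$ for $n_0\le j\le n$.

First let $\uu$ belong to $\uK(n-1)$. Lemmas~\ref{lem:rec} and~\ref{lem:mono} give $\bar K(j)\ge\uK(n-1)$ for $n_0\le j<n$. Hence $\phi(j+1)\ge\mu(n-1)\phi(j)$. With Lemma~\ref{lem:entry} this proves item (i).

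Now let $\uu$ belong to $\uK(n')$. For $n'\le j<n$ the same lemmas give $\bar K(j)\le\uK(n')+C\chi(j)\one\one^\top$, and so $\phi(j+1)\le\mu(n')\phi(j)+C\chi(j)\nm{r(j)}$. Summation and Lemma~\ref{lem:ratchet}(i) show for $n'\le N\le n$ that
\[
\phi(N)+(1-\mu(n'))\sum_{j=n'}^{N-1}\phi(j)\le\phi(n')+C\omega\max_{n'\le j\le n}\phi(j).
\]
Choosing $N$ as a maximizer of $\phi$ gives $\max_j\phi(j)\le2\phi(n')$. Choosing $N=n$ then gives item (ii).
\end{proof}

\begin{definition}
Assume Setting~\ref{set:gd}. We denote by $\tau$ the minimum of $|\eta\lmax(\mathcal K[D,D])-2|$ over the finitely many families $D=(D_1,\dots,D_\wi)$ of diagonal matrices with diagonal entries in $\{\slope_1,\dots,\slope_{L+1}\}$.
\end{definition}

\begin{proposition}\label{prop:path}
Assume Setting~\ref{set:crit}. Then
\begin{enumerate}[(i)]
\item all times are $t_3$-close and $\sup_n\nm{r(n)}\le CA_*\le\sqrt\wi$,
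\item it holds for all $n\in\N_0$ that $\loss(\Theta(n))\le\wi\exp(-c\tau n/\ln\wi)$, and
\item if $\xi\ge\wi^{-1/4}$, then $\sup_n\nm{r(n)}\ge\omega^2\xi\sqrt\wi$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
The time $n_0$ is $t_3$-close by Lemma~\ref{lem:entry}. Let $n\ge n_0$ be $t_3$-close. Either $\nm{r(j)}<A_*$ for all $j\le n$, or there is a first time $N\le n$ with $\nm{r(N)}\ge A_*$. In the second case Lemma~\ref{lem:sat} allows us to apply Lemma~\ref{lem:growth}(ii) with $n'=N-1$. In both cases $\max_{j\le n}\nm{r(j)}\le CA_*$. Lemmas~\ref{lem:rec}(i) and~\ref{lem:ratchet}(ii) then give
\[
\nm{p_k(n+1)-p_k(0)}_\infty\le|\alpha_k|\bigl(t_0+CmA_*/\sqrt\wi\bigr)=|\alpha_k|(t_0+Cc_0t_3)\le t_3|\alpha_k| .
\]
So $n+1$ is $t_3$-close. Induction and $A_*\le\omega^3\sqrt\wi$ prove item (i).

For item (ii) we may assume $\tau>0$. The family $D(0)$ shows that $\tau\le2\delta_0+Ct_0\le\nu$, so $n_0\le C\tau^{-1}\ln\wi$. If $n>n_0$ and $\mu(n-1)\ge1$, then $\mu(n-1)\ge1+\tau$, and Lemma~\ref{lem:growth}(i) and item (i) force $n-n_0\le C\tau^{-1}\ln\wi$. Hence there is an integer $n_1\in[n_0,C\tau^{-1}\ln\wi]$ such that $\mu(n)\le1-\tau$ for all $n\ge n_1$.

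Let $C_1\ge1$ be the constant in Lemma~\ref{lem:growth}(ii), let $N=\lceil2C_1^2/\tau\rceil$, and let $n'\ge n_1$. That lemma provides $j\in[n',n'+N)$ with $\nm{r(j)}\le\nm{r(n')}/(2C_1)$. Applied again from time $j$, it gives $\nm{r(n)}\le\frac12\nm{r(n')}$ for all $n\ge n'+N$. Thus $\nm{r(n)}\le CA_*e^{-c\tau n}$ for $n\ge2n_1$. For $n\le2n_1$ we have $\tau n/\ln\wi\le C$ and use item (i). In both cases $\loss(\Theta(n))\le CA_*^2\exp(-c\tau n/\ln\wi)$, which proves item (ii).

Suppose that item (iii) fails. Then $\bar\xi=\xi$, and all times are $t_1$-close by Lemma~\ref{lem:ratchet}(ii), because $t_0+Cm\omega^2\xi\le t_1$. Lemma~\ref{lem:conc} gives $\mu(n)\ge1+2\xi-Ct_1\ge1+\xi$ for all $n$. By Lemma~\ref{lem:growth}(i) the residuals are then unbounded, a contradiction.
\end{proof}

The following estimate does not involve $\tau$.

\begin{proposition}\label{prop:mid}
Assume Setting~\ref{set:crit}. Then $\sum_{n=0}^\infty\loss(\bar\Theta(n))^{1/2}\le\sqrt\wi$.
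\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mid}]
Let $A=\sup_n\nm{r(n)}$ and $X=\sum_{j\ge n_0}\chi(j)\nm{r(j)}$. Then $A\le CA_*$ and $X\le\omega\nu A$. For $j\ge n_0$ let $e(j)=|r(j+1)|-|r(j)|$, so that $\nm{e(j)}=\nm{r(j)+r(j+1)}$. Fix $N\ge n_0$ and let $E=\sum_{j=n_0}^N\nm{e(j)}$ and $E'=\sum_{j=n_0}^N\nm{e(j)^\perp}$. By \eqref{eq:modulus},
\[
e(j+1)=(\eta\bar K(j+1)-I)e(j)+\eta\bigl(\bar K(j+1)-\bar K(j)\bigr)|r(j)| .
\]
Hence \eqref{eq:gap} and Lemmas~\ref{lem:rec}(iii) and~\ref{lem:conc} give
\[
\nm{e(j+1)^\perp}\le(1-2c_1\nu)\nm{e(j)^\perp}+Ct_3\nm{e(j)}+C\bigl(\chi(j)+\chi(j+1)\bigr)\nm{r(j)} .
\]
Summing over $j$ and using Lemma~\ref{lem:cone}(ii), we obtain
\begin{equation}\label{eq:perp}
E'\le C\nu^{-1}(\vartheta A+t_3E+X)\le C\omega(A+E).
\end{equation}

Let $\uu$ be the Perron vector of $\uK(j)$. By \eqref{eq:modulus}, the number $\ip{\uu}{e(j)}$ differs from $(\mu(j)-1)\ip{\uu}{|r(j)|}$ by at most $C\chi(j)\nm{r(j)}$. It also differs from $\ip{\uu}u\ip u{e(j)}$ by at most $\nm{e(j)^\perp}$, and $\ip{\uu}u\ge c$. Put $\beta(j)=C(\nm{e(j)^\perp}+\chi(j)\nm{r(j)})$. Then
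\[
\ip u{e(j)}=|s(j+1)|-|s(j)|\quad
\begin{cases}\ge-\beta(j)&\text{if }\mu(j)\ge1,\\ \le\beta(j)&\text{if }\mu(j)<1.\end{cases}
\]
Since $\mu$ is non-increasing, each case occurs on an interval of times. Telescoping on both intervals gives $\sum_{j=n_0}^N|\ip u{e(j)}|\le2A+C(E'+X)$. With \eqref{eq:perp} we get $E\le CA+C\omega E$. Hence $E\le CA$, uniformly in $N$.

For $n<n_0$ we have $\chi(n)\le Cmt_0\le1$. Lemmas~\ref{lem:rec}(iv) and~\ref{lem:entry} therefore bound the sum in the statement by $C\wi^{1/5}+CA_*\le\sqrt\wi$.
\end{proof}

\subsection{Probabilistic error analysis for all learning rates in the range}\label{sub:prob}

Below the threshold the familiar contraction argument applies (cf., e.g., \cite{Du,JK,OS,WDW}). We include it in order to cover the whole interval of learning rates.

\begin{proposition}\label{prop:sub}
Assume Setting~\ref{set:gd}, let $0<\zeta\le\nu$, and assume $\gamma\le(1-\zeta)\gamma_*$. Then with probability at least $1-C/(\wi\zeta^4)$ it holds that $\loss(\Theta(0))\le\wi$, that $\gamma\sum_n\loss(\bar\Theta(n))^{1/2}\le\sqrt\wi$, and that
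\[
\loss(\Theta(n))\le(1-2\zeta\gamma/\gamma_*)^n\,\loss(\Theta(0))\qquad(n\in\N_0).
\]
In particular, for $\gamma\le\gamma_*/2$ the choice $\zeta=\nu/2$ gives the factor $(1-\gamma\lambda/m)^n$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Let $h=\zeta\gamma/\gamma_*\le1/4$. By \eqref{eq:basic} the operator norm of $I-\eta\K$ is at most $1-2h$. Let $t=c_2\zeta$, where the constant $c_2\le1$ is so small that on $\mathcal A(t)$ the operator norm of $\eta(\bar K(n)-\K)$ is at most $h/2$ whenever $n+1$ is $t$-close. Let $c_3\le1$ be a further small constant. As $m\le C/\zeta$, Lemmas~\ref{lem:conc} and~\ref{lem:res0} show that $\mathcal A(t)\cap\{\nm{r(0)}\le c_3\zeta^2\sqrt\wi\}$ has the stated probability.

On this event suppose that $\nm{r(j)}\le(1-\frac32h)^j\nm{r(0)}$ for $j\le n$. Then $\gamma\sum_{j\le n}\nm{r(j)}\le c_3\zeta\sqrt\wi$. If $c_3$ is small enough, Lemma~\ref{lem:rec}(i) shows that $n+1$ is $t$-close, and the bound extends to $j=n+1$. Since $(1-\frac32h)^2\le1-2h$, the decay of the risk follows. Finally $\chi(n)\le Cmt\le C$, so Lemma~\ref{lem:rec}(iv) gives $\gamma\sum_n\loss(\bar\Theta(n))^{1/2}\le Cc_3\sqrt\wi\le\sqrt\wi$.
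\end{proof}

\begin{lemma}\label{lem:tau}
Assume Setting~\ref{set:gd} and let $P=m^2(L+1)^2$.
\begin{enumerate}[(i)]
\item If the $\alpha_k$ are normal and $\gamma<1$, then $\tau>0$ almost surely.
\item If the $\alpha_k$ take the values $\pm\sqrt{\mathfrak v_2}$, then $\tau\ge(\wi+1)^{-P-2}$ for all $\gamma$ outside a deterministic set of Lebesgue measure at most $\wi^{-2}$. For almost every $\gamma$ this bound thus holds for all sufficiently large $\wi$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
For a fixed family $D$ the function $a\mapsto\det(2I-\eta\mathcal K[D,D])$ is a polynomial. Its value at $a=0$ is $2^m(1-\gamma)\ne0$, so its zeros form a null set. This proves item (i). In item (ii) the entry $\mathcal K[D,D]_{ij}$ is determined by how often each pair of slopes occurs as $(D_{k,i},D_{k,j})$. So $\mathcal K[D,D]$ ranges over a deterministic set of at most $(\wi+1)^P$ matrices $M$, all with $\lmax(M)\ge m$. For each of them the set $\{\gamma\colon|2\gamma\lmax(M)/m-2|<t\}$ has measure at most $t$. A union bound and the Borel--Cantelli lemma finish the proof.
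\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $\Lambda\in(0,1)$ such that the following holds. Assume Setting~\ref{set:gd} and $\lambda>0$, let $\varepsilon\in(0,1)$, $\delta=\Lambda\lambda^2m^{-7}$, and assume $\gamma\le(1+\delta)\gamma_*$ and $\wi\ge\varepsilon^{-20}\delta^{-4}$. Then $\gamma<1$, and with probability at least $1-\varepsilon/2$
\begin{enumerate}[(i)]
\item it holds for all $n\in\N_0$ that $\loss(\Theta(n))\le\wi\exp\bigl(-\Lambda n\min\{\gamma\delta,\tau/\ln\wi\}\bigr)$,
\item it holds that $\gamma\sum_{n=0}^\infty\loss(\bar\Theta(n))^{1/2}\le\sqrt\wi$, and
\item if $\xi\ge\wi^{-1/4}$, then $\Lambda m^{-4}\xi^2\wi\le\sup_n\loss(\Theta(n))\le\Lambda^{-1}m^4\xi^2\wi$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $c_0$ and $\delta_0$ as in Setting~\ref{set:crit}. From now on constants may depend on $c_0$. By \eqref{eq:basic} we have $\delta\le C\Lambda\delta_0$. So for small $\Lambda$ we have $\delta\le\delta_0$ and $\gamma<1$.

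If $\xi\le-\delta_0$, then Proposition~\ref{prop:sub} with $\zeta=\delta_0$ gives items (i) and (ii), and item (iii) is void. The failure probability is at most $C/(\wi\delta_0^4)\le C\Lambda^4\varepsilon\le\varepsilon/2$.

Otherwise $|\xi|\le\delta_0$ and $\wi\ge\delta_0^{-4}\ge m^{20}$. Lemmas~\ref{lem:conc} and~\ref{lem:res0} show that
\[
1-\P(\Omega_0)\le Cm^2\wi^{-2/5}+C\wi^{-1/20}\le C\Lambda^{1/5}\varepsilon\le\varepsilon/2 .
\]
On $\Omega_0$, Proposition~\ref{prop:path}(ii) gives item (i) and Proposition~\ref{prop:mid} gives item (ii). If $\xi\ge\wi^{-1/4}$, then Proposition~\ref{prop:path} also gives $\omega^4\xi^2\wi\le\sup_n\loss(\Theta(n))\le C\omega^{-4}\xi^2\wi$. As $\omega=c_0/m$, this is item (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
The inputs have positive components, so every preactivation is increasing in the weights and the bias of its neuron. The left partial derivatives of $\loss$ are therefore given by the chain rule with $\der$. Hence Setting~\ref{set:gd} holds with $\mathfrak v_1=2/d$, $\mathfrak v_2=2$, and $\sqrt d\,\cc$ in place of $\cc$. Let $\Lambda$ be as in Theorem~\ref{thm:main}. By Lemma~\ref{lem:tau}(i) there is $\tau_0>0$ with $\P(\tau<\tau_0)\le\varepsilon/2$. Intersect $\{\tau\ge\tau_0\}$ with the event of Theorem~\ref{thm:main}. On this intersection item (i) holds with $q=\exp(-\Lambda\min\{\gamma\delta,\tau_0/\ln\wi\})$. Item (ii) holds because the smallest of $N$ numbers is at most their mean, and item (iii) is Theorem~\ref{thm:main}(iii).
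\end{proof}

\end{document}
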